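# The Price of Healing Truncation Bias: The Regret Exponent 3/4 for Subgradient Learners on Smooth Risks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case regret needed to remove truncation bias completely. An online learner sees one subgradient per round. We say that it *heals* an i.i.d. source if, almost surely, its weight vector eventually has exactly the support of the risk minimizer. We consider sources with a smooth convex risk, a unique minimizer, and bounded, non-vanishing subgradients, without assuming strong convexity. For deterministic learners that treat each feature separately, healing is possible with regret $O(T^{3/4})$ and impossible with regret $o(T^{3/4})$, already for absolute-loss regression with two features. For arbitrary subgradient learners on general convex losses in dimension $d\ge2$, it is impossible with regret $o(T^{3/4-1/(4d)})$. Below this rate, a deterministic learner keeps an irrelevant feature on a set of rounds of upper density one, on some fixed source. Our algorithm needs no irrepresentability or strict complementarity condition. Consequently, healing is compatible in every dimension with regret proportional to the $L_p$ self-weights of Oiwa, Matsushima and Nakagawa if and only if $p\le4/3$.**

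***Keywords*—Online Learning, Feature Selection, Truncation Bias, Support Identification, Lower Bounds**

## I. Introduction

A sparse online learner has two tasks. It should predict almost as well as the best fixed weight vector on any data sequence. When the data come from a fixed distribution, it should also discard the useless features and keep the useful ones.

Regularized Dual Averaging (RDA) [1] approaches both tasks with an $L_1$ penalty. Oiwa, Matsushima and Nakagawa [2] observed that this penalty discards informative features merely because they are rare or small in scale. They called the effect truncation bias. Their method, Self-weighted Truncated Dual Averaging (STDA), weights each feature's penalty by the $L_p$ norm of its past subgradients. They state an $O(\sqrt T)$ bound for the regret on the penalized losses, and they compare values of $p$ experimentally.

We ask how far this program can be taken. Its natural goal is a learner that eventually keeps every relevant feature, however rare, and truncates every irrelevant one. We study this goal for smooth convex risks with a unique minimizer and bounded, non-vanishing subgradients. We measure regret on the losses alone, so that the cost of truncation is counted.

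The goal can be reached, but no subgradient learner reaches it with $O(\sqrt T)$ regret. For deterministic learners that tune each feature from its own history, as STDA does, the price is $T^{3/4}$. Other subgradient learners can lower the exponent by at most $1/(4d)$. Both lower bounds hold even if the learner is told the true support in advance. The reason is that a learner with a worst-case guarantee must keep checking that a zero weight is harmless.

The paper is organized as follows.

- Section II recalls self-weighted truncation and defines healing.
- Section III describes two obstacles and presents our algorithm.
- Section IV states the upper and lower bounds, which are proved in the Appendix.
- Section V lists what remains open.

### A. Related Work

Lee and Wright [3] proved that RDA identifies the sparsity pattern of the *penalized* minimizer. Duchi and Ruan [4] proved almost sure identification of active constraints in finite time for a variant of dual averaging. Both assume strict complementarity and second-order growth. Fadili et al. [5] treat degenerate problems, but the support they identify may be enlarged. We identify the exact support of the *unpenalized* minimizer without either assumption.

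Thresholds that grow sublinearly are closer to our work. Steinhardt, Wager and Liang [6] use a threshold of order $\sqrt t$. They assume strong convexity on the support, and orthogonality or irrepresentability of the other features. Chao and Cheng [7] use thresholds of order $t^\mu$ with $\mu>1/2$. They justify support recovery for orthogonal least squares in a small-step limit, and they conjecture that the rule applies much more widely. Our model differs from their limit. In it, no deterministic coordinatewise rule with regret $o(T^{3/4})$ works for all smooth risks.

Consistent model selection is known to conflict with minimax estimation [8], [9], although a penalty of iterated-logarithm size suffices for consistency in classical models [10]. Likewise, the law of the iterated logarithm easily rules out regret $o(\sqrt{T\log\log T})$ for deterministic learners in our setting. We know of no earlier polynomial separation from $\sqrt T$.

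Our algorithm uses the step sizes and standard regret analysis of AdaGrad [11], [12]. The first lower bound combines Le Cam's two-point method with Baire's theorem. The second borrows nested hidden balls from lower bounds for Lipschitz bandits [13]. Its new ingredient is a smooth convex function that hides such a ball in one partial derivative.

## II. Self-weighted Truncation and Healing

Table I lists our notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $w^{(i)}$ | $i$-th entry of the vector $\mathbf w$ |
| $\Vert\mathbf w\Vert$ | Euclidean norm |
| $\operatorname{supp}\mathbf w$ | set of nonzero coordinates |
| $W$ | the box $[-1,1]^d$ |
| $r_{t,p}^{(i)}$ | self-weight: $L_p$ norm of $(g_1^{(i)},\dots,g_t^{(i)})$ |
| $\mathbf R_{t,p}$ | diagonal matrix of the self-weights |

In round $t$, a learner outputs $\mathbf w_t\in W$ and suffers a convex loss $\ell_t:\mathbb R^d\to\mathbb R$. It observes only a subgradient $\mathbf g_t\in\partial\ell_t(\mathbf w_t)$. Learners are deterministic unless stated otherwise.

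A learner has *regret bound* $R\ge0$ if
$$\sum_{t\le T}\big(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\big)\le R(T)$$
for all $T$, all $\mathbf u\in W$, and all losses whose subgradients lie in $[-1,1]^d$. Replacing $\ell_t$ by $\langle\mathbf g_t,\cdot\rangle$ leaves the outputs unchanged. Such a learner therefore also satisfies
$$\sum_{t\le T}\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle\le R(T).\tag{1}$$

A learner is *coordinatewise* if $w_t^{(i)}$ depends only on $i$, $t$ and $g_1^{(i)},\dots,g_{t-1}^{(i)}$. In linear prediction it may also depend on the past values of feature $i$. Examples are $L_1$-RDA, diagonal AdaGrad and both versions of STDA in [2], with weights clipped to $W$.

STDA uses the penalty $\Psi_t(\mathbf w)=\lambda\|\mathbf R_{t,p}\mathbf w\|_1$, with the self-weights capped at a constant $V$. It truncates feature $i$ when
$$\Big|\sum_{\tau\le t}g_\tau^{(i)}\Big|\le\lambda\sum_{\tau\le t}\min\big(V,r_{\tau,p}^{(i)}\big).\tag{2}$$

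A *source* draws i.i.d. convex losses, each with a measurable choice of subgradients $\mathbf g(\mathbf w)\in[-1,1]^d$. Its risk is $F=\mathbb E\,\ell_t$.

**Definition 1:** Let $L,\sigma>0$. A source is *$(L,\sigma)$-regular* if

1. $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$;
2. $F$ has a unique minimizer $\mathbf w^*$ on $\mathbb R^d$, and $\mathbf w^*\in W$;
3. $\mathbb E|g^{(i)}(\mathbf w)|\ge\sigma$ for all $i$ and all $\mathbf w$ in a neighborhood of $\mathbf w^*$.

It is *regular* if this holds for some $L$ and $\sigma$. A feature is *relevant* if it belongs to $\operatorname{supp}\mathbf w^*$.

**Definition 2:** A learner *heals* a source if, almost surely, $\operatorname{supp}\mathbf w_t=\operatorname{supp}\mathbf w^*$ for all sufficiently large $t$.

## III. Reversible Self-weighted Truncation

### A. The Rare Feature Problem

Let a single feature $x$ equal $1$ with probability $q$ and $0$ otherwise. Let the loss be $|y-wx|$, with $y$ uniform on $[0,1]$. This source is regular, with $w^*=1/2$.

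The left side of (2) is at most $(q+o(1))t$. The right side is at least $(\lambda\min(1,V)-o(1))t$. If $q<\lambda\min(1,V)$, then STDA eventually drops the feature, whatever $p$ is. This calls for a threshold that grows sublinearly.

### B. The Correlated Feature Problem

An informal calculation suggests how low the threshold can be. Take the risk $\frac12(z+\epsilon(a-\theta))^2$, add gradient noise of unit size, and hold $z$ at zero.

The mean gradient in $a$ is $\epsilon^2(a-\theta)$. Noise hides it for about $T=\epsilon^{-4}$ rounds. Meanwhile the gradients in $z$, whose mean is $\epsilon(a-\theta)$, accumulate to about $\epsilon T=T^{3/4}$. An undetectable error in one weight thus makes another feature look informative. Our lower bounds create this effect at infinitely many scales within one source.

### C. The Algorithm

Algorithm 1 runs separately for each feature, so we omit the index $i$. Once $r_{t,2}>0$, define
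$$\gamma_t=2^{-\lceil\log_2r_{t,2}\rceil},\qquad\bar w_t=\frac1{r_{t,2}^2}\sum_{\tau\le t}g_\tau^2w_\tau .$$
Before that, put $\gamma_t=\infty$.

**Algorithm 1** Reversible Self-weighted Truncation

**Require:** $p\ge1$ and $\lambda>0$. Initially $\hat w=Z=0$, $m=1$, and the status is *truncated*.

**for** $t=1,2,\dots$ **do**

1. Output $w_t=0$ if truncated, and $w_t=\hat w$ if active.
2. Receive $g_t$. If $g_t=0$, go to the next round. Otherwise update $r_{t,2}$, $r_{t,p}$, $\gamma_t$ and $\bar w_t$.
3. If the status in step 1 was truncated:
   - Set $Z\leftarrow Z+g_t$.
   - If $|Z|>\lambda r_{t,p}$, become active and set $m\leftarrow m+1$.
4. If the status in step 1 was active:
   - Set $\hat w\leftarrow\hat w-\gamma_tg_t$, clipped to $[-1,1]$.
   - If $\gamma_t<\gamma_{t-1}$, $|Z|\le\lambda r_{t,p}$ and $|\bar w_t|\le1/m$, become truncated.

**end for**

The threshold is the current self-weight, whereas (2) uses the sum of all past self-weights. Active weights are not shrunk. The counter $m$ makes truncation harder each time it has been reversed. In linear prediction, a round costs $O(1)$ arithmetic operations per occurring feature, as for STDA.

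## IV. Regret Analysis

### A. Upper Bounds

**Theorem 1:** For any subgradients, any $T$ and any $\mathbf u\in W$, Algorithm 1 satisfies
$$\sum_{t\le T}\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle\le6\sum_ir_{T,2}^{(i)}+\lambda\|\mathbf R_{T,p}\mathbf u\|_1 .$$

In particular, it has regret bound $6d\sqrt T+\lambda dT^{1/p}$. A feature with $n$ nonzero subgradients, each of size at most $G$, contributes only $G(6\sqrt n+\lambda|u^{(i)}|n^{1/p})$.

**Theorem 2:** If $1<p<4/3$, then Algorithm 1 heals every regular source, for every $\lambda>0$. If $p=4/3$, there is $\lambda_0(d,L,\sigma)$ such that it heals every $(L,\sigma)$-regular source whenever $\lambda\ge\lambda_0$. In both cases $\mathbf w_t\to\mathbf w^*$ almost surely.

Both proofs are in Appendix A.

### B. Lower Bounds

**Theorem 3:** Let $d=2$. Suppose that a coordinatewise learner has regret bound $R(T)=o(T^{3/4})$ on the losses $|y-\langle\mathbf w,\mathbf x\rangle|$ with $\mathbf x\in[-1,1]^2$ and $|y|\le3$. Then there is a $(4,1/8)$-regular source of such losses, with $\operatorname{supp}\mathbf w^*=\{1\}$, on which $w_t^{(2)}\ne0$ infinitely often with positive probability.

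The next theorem allows the learner to combine coordinates in any way.

**Theorem 4:** Let $d\ge2$ and $R(T)=o(T^{3/4-1/(4d)})$. There is a family of $(4,1/8)$-regular sources, all with $\operatorname{supp}\mathbf w^*=\{1,\dots,d-1\}$, with the following properties.

(a) For every deterministic learner with regret bound $R$, some source in the family gives, almost surely,
$$\limsup_{T\to\infty}\frac1T\,\#\{t\le T:w_t^{(d)}\ne0\}=1 .$$

(b) Suppose that a randomized learner satisfies the regret bound $R$ in expectation, for each fixed loss sequence and comparator. Then on some source in the family, $w_t^{(d)}\ne0$ infinitely often almost surely.

The proofs are in Appendices B and C. With two features, Theorem 4 already excludes regret $o(T^{5/8})$.

For deterministic learners the transition is abrupt. At exponent $3/4$, irrelevant features can be confined to finitely many rounds. At any smaller exponent, in large enough dimension, an irrelevant feature of some source is kept on almost all rounds up to infinitely many horizons.

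### C. Consequences

**Corollary 1:** Fix $L\ge4$, $0<\sigma\le1/8$ and $p\in[1,\infty]$. Consider learners that heal all $(L,\sigma)$-regular sources and have regret at most $C\sum_ir_{T,p}^{(i)}$, where $C$ may depend on $d,L,\sigma,p$. They exist in every dimension if and only if $p\le4/3$. Coordinatewise ones exist in dimension two if and only if $p\le4/3$.

*Proof:* For $p\le4/3$, run Algorithm 1 with exponent $4/3$ and use $r_{T,2}\le r_{T,4/3}\le r_{T,p}$. For $p>4/3$, the regret would be $O(T^{1/p})$. This contradicts Theorem 3 for coordinatewise learners, and Theorem 4 once $1/(4d)<3/4-1/p$. □

Including a fixed penalty in the regret, as in [1], does not remove the obstruction.

**Corollary 2:** Fix $\Psi(\mathbf w)=\sum_i\lambda_i|w^{(i)}|$ with $0\le\lambda_i\le1/4$. Theorem 4 remains true if regret is measured on $\ell_t+\Psi$, and $\mathbf w^*$ in Definition 1 is the minimizer of $F+\Psi$.

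The proof is at the end of Appendix C.

## V. Conclusion

On regular sources, truncation bias can be removed completely at the per-round cost of STDA. For coordinatewise learners, regret $O(T^{3/4})$ suffices and regret $o(T^{3/4})$ does not. No smaller exponent works for general subgradient learners in all dimensions.

For general learners in a fixed dimension, a gap of $1/(4d)$ remains in the exponent. Our hard risks are not strongly convex, and the lower bounds do not cover learners that evaluate each loss at additional points. Theorem 4 uses general convex losses, and we do not know its analogue for linear prediction. Finally, Theorem 2 is asymptotic and gives no bound on the identification time.

## Appendix A: Analysis of Algorithm 1

*Proof of Theorem 1:* Fix a coordinate. Its active rounds form a run of projected gradient descent with non-increasing steps, and $1/(2r_{t,2})<\gamma_t\le1/r_{t,2}$. In an active round with $g_t\ne0$, let $\hat w'$ be the updated value of $\hat w$. Then
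$$2g_t(w_t-u)\le\frac{(w_t-u)^2-(\hat w'-u)^2}{\gamma_t}+\gamma_tg_t^2.\tag{3}$$
Since $\sum_tg_t^2/r_{t,2}\le2r_{T,2}$, summing (3) shows that the active rounds contribute at most $2/\gamma_T+r_{T,2}\le5r_{T,2}$.

The truncated rounds contribute $-uZ$. Each truncated round $t$ starts with $|Z|\le\lambda r_{t-1,p}$. Hence after round $T$ we have $|Z|\le\lambda r_{T,p}+r_{T,2}$. Add the two contributions and sum over the coordinates. □

For Theorem 2, fix an $(L,\sigma)$-regular source and $p>1$. Write
$$S=\operatorname{supp}\mathbf w^*,\qquad e(\mathbf w)=F(\mathbf w)-F(\mathbf w^*),\qquad e_t=e(\mathbf w_t).$$
Asymptotic statements below hold almost surely. By Azuma's inequality and the Borel–Cantelli lemma, a sum of $T$ bounded martingale differences is $O(\sqrt{T\log T})$.

**Lemma 1:** We have $\bar{\mathbf w}_t\to\mathbf w^*$. For large $T$, we have $r_{T,q}^{(i)}\ge(\sigma/2)T^{1/q}$ for all $i$ and $q\ge1$. Every relevant feature is eventually always active.

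*Proof:* Convexity, Theorem 1 and the martingale bound give $\sum_{t\le T}e_t=o(T)$. Since $W$ is compact and the minimizer is unique,
$$\sum_{t\le T}\|\mathbf w_t-\mathbf w^*\|=o(T).\tag{4}$$
All but $o(T)$ iterates therefore lie in the neighborhood of Definition 1. So $r_{T,1}^{(i)}\ge\sigma T/2$ eventually, and Hölder's inequality gives the bound for general $q$. The case $q=2$ and (4) give $\bar{\mathbf w}_t\to\mathbf w^*$.

If feature $i$ became truncated infinitely often, its counter $m$ would diverge, and $\bar w_t^{(i)}$ would have a subsequence tending to zero. This is impossible for $i\in S$. By (4), a relevant feature also cannot stay truncated forever. □

The next lemma lets us reach the endpoint $p=4/3$ without a logarithmic loss. For $A\supseteq S$ and $k\ge1$, put
$$W_A=\{\mathbf w\in W:\operatorname{supp}\mathbf w\subseteq A\},\qquad K_{A,k}=\{\mathbf w\in W_A:e(\mathbf w)\le2^{-k/2}\}.$$
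Let $\alpha_k$ be the least number that is at least $1/k$ and satisfies
$$\operatorname{dist}(\mathbf w,K_{A,k})^2\le\alpha_k2^{k/2}e(\mathbf w)\quad\text{for all }A\supseteq S,\ \mathbf w\in W_A.\tag{5}$$
The squared diameter of $W$ is $4d$, so $\alpha_k\le4d$.

**Lemma 2:** For every $c>0$, we have $\sum_k\exp(-c/\alpha_k)<\infty$.

*Proof:* Fix $A$ and $\epsilon\in(0,1)$. Call $k$ bad if some $\mathbf y_k\in W_A$ violates (5) with $\epsilon$ in place of $\alpha_k$. Then $\mathbf y_k\notin K_{A,k}$, and so
$$\operatorname{dist}(\mathbf y_k,K_{A,k})>\sqrt\epsilon,\qquad e(\mathbf y_k)<(4d/\epsilon)2^{-k/2}.$$
If $k'\ge k+2\log_2(4d/\epsilon)$ is also bad, then $\mathbf y_{k'}\in K_{A,k}$. Hence $\|\mathbf y_k-\mathbf y_{k'}\|>\sqrt\epsilon$.

By a packing bound for $W$, there are $O(\epsilon^{-d/2}\log(4d/\epsilon))$ bad indices. There are finitely many sets $A$, so $\#\{k:\alpha_k>\epsilon\}$ is bounded by a polynomial in $1/\epsilon$. This implies the claim. □

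Now consider the rounds $T<t\le2T$. Let $A_t$ be the set of features that are active in step 1 of round $t$. Call the round *good* if $A_t\supseteq S$ and $r_{t-1,2}^{(i)}\ge\sigma\sqrt T/2$ for all $i$. This is decided before $\mathbf g_t$ is drawn. In a good round, the norm given by $\|\mathbf y\|_t^2=\sum_i(y^{(i)})^2/\gamma_{t-1}^{(i)}$ satisfies
$$(\sigma/2)\sqrt T\,\|\mathbf y\|^2\le\|\mathbf y\|_t^2\le3\sqrt T\,\|\mathbf y\|^2.\tag{6}$$
By Lemma 1, all these rounds are good when $T$ is large.

Call a round *exceptional* if some step size or status changes in it. For large $T$, each step size changes at most $\log_2(6/\sigma)$ times in $(T,2T]$. A feature becomes truncated only at such a change, and activations alternate with truncations. So there are at most $J=d(2\log_2(6/\sigma)+1)$ exceptional rounds. In every other round, (3) gives, for all $\mathbf u\in W_{A_t}$,
$$2\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle\le\|\mathbf w_t-\mathbf u\|_t^2-\|\mathbf w_{t+1}-\mathbf u\|_t^2+\frac{2d}{\sigma\sqrt T}.\tag{7}$$

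**Lemma 3:** There is a constant $C=C(d,\sigma)$ such that $\sum_{t\le T}e_t\le C\sqrt T$ for all large $T$.

*Proof:* Take $T=2^k$, and let sums range over $(T,2T]$. In a good round, let $\mathbf u_t$ be the projection of $\mathbf w_t$ onto $K_{A_t,k}$ in the norm $\|\cdot\|_t$. Otherwise let $\mathbf u_t=\mathbf w_t$. The variables
$$X_t=\langle\nabla F(\mathbf w_t)-\mathbf g_t,\mathbf w_t-\mathbf u_t\rangle$$
are martingale differences. By (5) and (6), $X_t^2\le\kappa\alpha_k\sqrt T\,e_t$, where $\kappa=24d/\sigma$.

Put $\nu=1/(\kappa\alpha_k\sqrt T)$. By Hoeffding's lemma, $\exp(\nu(X_t-e_t/2))$ has conditional mean at most one. Markov's inequality gives
$$\Pr\Big[\sum X_t>\tfrac12\sum e_t+\sqrt T\Big]\le\exp\big(-1/(\kappa\alpha_k)\big).$$
By Lemma 2, this event occurs for only finitely many $k$.

For large $k$, apply (7) with $\mathbf u=\mathbf u_t$. Along a run of non-exceptional rounds, the norm and the set $K_{A_t,k}$ are fixed. Also, $\|\mathbf w_{t+1}-\mathbf u_t\|_t$ is at least the distance from $\mathbf w_{t+1}$ to that set in the same norm. The squared distances therefore telescope. Each exceptional round contributes at most $2d$, so
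$$\sum\langle\mathbf g_t,\mathbf w_t-\mathbf u_t\rangle\le6d(J+1)\sqrt T+\frac{d\sqrt T}\sigma+2dJ\le C_1\sqrt T,$$
where $C_1$ depends only on $d$ and $\sigma$.

Convexity gives $e_t\le T^{-1/2}+\langle\mathbf g_t,\mathbf w_t-\mathbf u_t\rangle+X_t$. Thus $\sum e_t\le2(C_1+2)\sqrt T$ for all large $k$. Summing over $k$ proves the lemma, since the finitely many early windows contribute $o(\sqrt T)$. □

*Proof of Theorem 2:* Smoothness gives $\|\nabla F(\mathbf w)\|^2\le2Le(\mathbf w)$. By Lemma 3 and the Cauchy–Schwarz inequality, after round $T$ every feature has
$$|Z|\le\sum_{t\le T}\|\nabla F(\mathbf w_t)\|+O(\sqrt{T\log T})\le\big(\sqrt{2LC}+o(1)\big)T^{3/4}.$$
Set $\lambda_0=4\sqrt{2LC}/\sigma$. In either case of the theorem, Lemma 1 shows that $|Z|\le\lambda r_{T,p}$ for all large $T$. Activations then stop, and every counter $m$ stays constant.

For an irrelevant feature, $\bar w_t\to0$, and its step size decreases infinitely often. It is therefore truncated from some time on. Hence $A_t=S$ for all large $t$.

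It remains to prove $\mathbf w_t\to\mathbf w^*$, which also makes the relevant weights eventually nonzero. Given a large $t$, put $T=\lceil t/2\rceil$. By Lemma 3, some $s\in[t-T^{2/3},t]$ has $e_s=O(T^{-1/6})$. So $\|\mathbf w_s-\mathbf w^*\|=o(1)$.

By Azuma's inequality and a union bound, the sums of $\langle\nabla F(\mathbf w_\tau)-\mathbf g_\tau,\mathbf w_\tau-\mathbf w^*\rangle$ over all intervals of length at most $T^{2/3}$ in $[1,2T]$ are uniformly $O(T^{1/3}\sqrt{\log T})$. Moreover, $\langle\nabla F(\mathbf w_\tau),\mathbf w_\tau-\mathbf w^*\rangle\ge0$. On a non-exceptional run $[s',t')\subseteq[s,t)$, inequalities (6) and (7) therefore give
$$\|\mathbf w_{t'}-\mathbf w^*\|^2\le(6/\sigma)\|\mathbf w_{s'}-\mathbf w^*\|^2+o(1).$$
There are at most $J+1$ such runs. Statuses no longer change, so each exceptional round moves the iterate by $O(T^{-1/2})$. Hence $\|\mathbf w_t-\mathbf w^*\|=o(1)$. □

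## Appendix B: Proof of Theorem 3

Write $\mathbf w=(a,z)$. For $j\ge1$, choose increasing integers $T_j$ with
$$R(T_j)+\sqrt{T_j}\le24^{-j}T_j^{3/4}.\tag{8}$$
Put $\epsilon_j=T_j^{-1/4}$ and $\pi_j=12^{-j}\epsilon_j$.

The middle-thirds Cantor set has $2^{j-1}$ gaps of length $3^{-j}$, which we call the gaps of level $j$. Let $\Theta$ be the part of the Cantor set in $[2/9,7/9]$. For $\theta\in\Theta$, define a source with four kinds of examples.

1. For each gap $I$ of each level $j$, with probability $\pi_j$: $\mathbf x=(\epsilon_j,1)$, and $y$ is uniform on $\epsilon_jI$.

These examples have total probability at most $1/10$. Let $\Phi$ be their contribution to the risk, and put
$$h_1(a)=\partial_a\Phi(a,0),\qquad h_2(a)=\partial_z\Phi(a,0).$$
Both functions are bounded by $1/10$ and do not depend on $\theta$.

2. For each sign, with probability $1/8\pm h_1(\theta)/2$: $\mathbf x=(1,0)$, and $\pm y$ is uniform on $[2,3]$.
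3. For each sign, with probability $1/8\pm h_2(\theta)/2$: $\mathbf x=(0,1)$, and $\pm y$ is uniform on $[2,3]$.
4. With the remaining probability: $\mathbf x=(0,1)$, and $y$ is uniform on $[-1,1]$.

Denote the risk by $F_\theta$ and the law of a run by $P_\theta$. For $|a|\le1$,
$$\nabla F_\theta(a,0)=\big(h_1(a)-h_1(\theta),\ h_2(a)-h_2(\theta)\big).\tag{9}$$
If $\theta<\theta'$ are the endpoints of a gap of level $j$, then
$$h_1(\theta')-h_1(\theta)=2\pi_j\epsilon_j,\qquad h_2(\theta')-h_2(\theta)=2\pi_j.\tag{10}$$

**Lemma 4:** Each source is $(4,1/8)$-regular, with minimizer $(\theta,0)$.

*Proof:* Consider a component of probability $\pi$ whose label is uniform on an interval of length $l$. It adds at most $2\pi\|\mathbf x\|^2/l$ to the Lipschitz constant of the gradient. Kind 1 thus adds at most $\sum_j2^{j-1}\cdot4\cdot4^{-j}=2$, and the other kinds together add at most $2$. Kinds 2 and 3 give $\mathbb E|g^{(i)}|\ge1/4$ for both $i$.

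By (9), $(\theta,0)$ is a minimizer. If there were another, every component of the risk would be affine on the segment joining them. Kind 4 is strictly convex in $z$ near zero, so the segment would lie in the line $z=0$. It would then meet a gap, and the component of that gap is strictly convex in $a$ there. This is a contradiction. □

Suppose that for every $\theta$, almost surely $z_t=0$ for all large $t$. Then $\Theta$ is covered by the sets
$$\Theta_N=\{\theta:P_\theta(z_t=0\text{ for all }t>N)\ge0.9\}.$$
The law of an example is continuous in $\theta$ in total variation. So the probability above is an infimum, over finite horizons, of continuous functions of $\theta$. Hence $\Theta_N$ is closed.

By Baire's theorem, some $\Theta_N$ has nonempty interior in $\Theta$. Fix this $N$. For every large $j$, the set $\Theta_N$ contains both endpoints $\theta<\theta'$ of a gap of level $j$. Put $T=T_j$, and let $\mathcal H$ be the event that $z_t=0$ for $N<t\le T$.

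*The regret bound separates $\theta$ from $\theta'$.* Write $\mathbf g_t=s_t\mathbf x_t$, where $s_t=\pm1$ almost surely. Replay the run with features $(0,x_t^{(2)})$ and labels $-2s_t$. The second coordinate sees the same history and produces the same outputs. On $W$, the replayed losses are $2+g_t^{(2)}z$. Comparing with $z=\pm1$ shows that, on $\mathcal H$,
$$\Big|\sum_{N<t\le T}g_t^{(2)}\Big|\le R(T)+2N.$$

Let $\tilde a_t$ be the output of the first coordinate when $z$ is forced to zero after round $N$. On $\mathcal H$ we have $\tilde a_t=a_t$ for $t\le T$. Put $H=\sum_{N<t\le T}h_2(\tilde a_t)$.

The martingale $\sum_{N<t\le T}(g_t^{(2)}-\partial_zF_\theta(\mathbf w_t))$ has variance at most $T$. By (9) and Chebyshev's inequality, with $P_\theta$-probability at least $0.89$,
$$|H-(T-N)h_2(\theta)|\le R(T)+2N+10\sqrt T.$$
The same holds for $\theta'$. By (10), the centers of these two intervals are at least $12^{-j}T^{3/4}$ apart once $T\ge2N$. By (8), the intervals are disjoint for large $j$. The two laws of $H$ are thus at total variation distance at least $0.78$.

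*The first coordinate cannot separate them.* After round $N$, replace every example of kind 3 or 4 by a blank symbol. Such examples give the first coordinate a zero feature and a zero subgradient. So $H$ is a function of the first $N$ examples and the later masked examples, and this function does not depend on $\theta$.

The two laws of a masked example differ only in the two probabilities of kind 2. Each is at least $3/40$ and changes by $\pi_j\epsilon_j$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is therefore at most $27\pi_j^2\epsilon_j^2$. For an unmasked example it is at most $54\pi_j^2$. The total Kullback–Leibler divergence is at most
$$54N\pi_j^2+27T\pi_j^2\epsilon_j^2\le(54N+27)\,144^{-j}\to0 .$$
By Pinsker's inequality, this contradicts the bound $0.78$. □

## Appendix C: Proof of Theorem 4

Write $\mathbf w=(\mathbf a,z)$ with $\mathbf a\in\mathbb R^{d-1}$. Let
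$$\phi(s)=\max_{0\le q\le1}(qs-q^2/2).$$
This function equals $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$. For $\mathbf y\in\mathbb R^{d-1}$, put $\psi_1(\mathbf y)=\phi(\|\mathbf y\|-1)$ and $\psi_2(\mathbf y)=\phi(\|\mathbf y\|-2)$. Define
$$b(\mathbf y,s)=\phi\big(s+\psi_1(\mathbf y)-\psi_2(\mathbf y)\big)+\psi_2(\mathbf y).$$

**Lemma 5:** The function $b$ is nonnegative and convex, and its gradient is $3$-Lipschitz. Moreover:

1. $\|\nabla_{\mathbf y}b\|\le1$ and $0\le\partial_sb\le1$;
2. $b=0$ if $\|\mathbf y\|\le1$ and $s\le0$, while $b>0$ if $\|\mathbf y\|>2$ or $s>0$;
3. $\partial_sb=\phi'(s+1)$ if $\|\mathbf y\|\ge3$.

*Proof:* Convexity follows from
$$b=\max_{0\le q\le1}\{qs-q^2/2+q\psi_1+(1-q)\psi_2\}.$$
Let $\chi=\psi_1-\psi_2$ and $q=\phi'(s+\chi)$. Then $\nabla b=(q\nabla\psi_1+(1-q)\nabla\psi_2,\ q)$. Each $\nabla\psi_i$ is $1$-Lipschitz and has norm at most one. Also $\|\nabla\chi\|\le1$, so $q$ is $\sqrt2$-Lipschitz and $\|(\nabla\chi,1)\|\le\sqrt2$. The Lipschitz constant of $\nabla b$ is therefore at most $\sqrt2\cdot\sqrt2+1=3$.

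The remaining claims hold because $\chi\ge0$, with $\chi=0$ for $\|\mathbf y\|\le1$ and $\chi=1$ for $\|\mathbf y\|\ge3$. □

*The sources.* Put $\mu_j=2^{-j-2}$, $\rho_0=1/2$ and $\mathbf c_0=(-\frac12,\dots,-\frac12)$. For $j\ge1$, define
$$\delta_j=\frac{2^{-j}\rho_{j-1}}{12},\qquad\rho_j=\delta_jT_j^{-\frac1{2d}},\qquad\eta_j=\delta_jT_j^{-\frac{d+1}{4d}},\qquad n_j=\Big\lceil T_j^{\frac{d+1}{2d}}\Big\rceil.$$
Here the increasing integers $T_j$ are chosen in turn, so large that
$$n_j\le2^{-j}T_j,\qquad R(T_j)+1\le4^{-j}\mu_j\eta_jT_j.\tag{11}$$
This is possible because $d\ge2$ and $\eta_jT_j=\delta_jT_j^{3/4-1/(4d)}$. Note that $\eta_j\le\rho_j$ and $\eta_j^2/\rho_j=\delta_j/\sqrt{T_j}$. Both $\eta_j$ and $\delta_j$ decrease with $j$.

Let $\mathcal V_j$ be a maximal $6\rho_j$-separated subset of the ball of radius $\rho_{j-1}/2$ about the origin of $\mathbb R^{d-1}$. Comparing volumes gives
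$$|\mathcal V_j|\ge\big(\rho_{j-1}/(12\rho_j)\big)^{d-1}\ge2^jT_j/n_j.\tag{12}$$

A source is indexed by a sequence $\mathbf v=(\mathbf v_j)$ with $\mathbf v_j\in\mathcal V_j$. Put $\mathbf c_j=\mathbf c_{j-1}+\mathbf v_j$, and let $U_j$ be the open ball of radius $3\rho_j$ about $\mathbf c_j$. Every point of $U_j$ is within $\rho_{j-1}$ of $\mathbf c_{j-1}$. So the balls $U_j$ are nested, and $\mathbf c_j$ converges to a point $\mathbf a^*\in(-1,0)^{d-1}$ with $\|\mathbf a^*-\mathbf c_j\|\le\rho_j$. Define
$$B_j(\mathbf a,z)=\mu_j\eta_j^2\,b\Big(\frac{\mathbf a-\mathbf c_j}{\rho_j},\frac z{\eta_j}\Big),\qquad\omega(z)=\sum_j\frac{\mu_j}{T_j}\phi(-z-2^{-j}),$$
and let $F=\omega+\sum_jB_j$. The losses are
$$\ell_t(\mathbf w)=F(\mathbf w)+\langle\boldsymbol\xi_t,\mathbf w\rangle,$$
where the entries of $\boldsymbol\xi_t$ are independent with density $f(\xi)=2\cos^2(\pi\xi)$ on $[-\frac12,\frac12]$.

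We have $\sum_j\mu_j=1/4$. By Lemma 5, $F$ is convex, its gradient is $1$-Lipschitz, and $\|\mathbf g_t\|_\infty\le3/4$. It vanishes at $(\mathbf a^*,0)$. It is positive elsewhere: $B_1>0$ if $z>0$, $\omega>0$ if $z<0$, and $B_j>0$ for large $j$ if $\mathbf a\ne\mathbf a^*$. Since $f\le2$, we have $\mathbb E|g^{(i)}|\ge1/8$. So the source is $(4,1/8)$-regular.

*The learner cannot find $U_j$.* Let $\mathbb E_{\mathbf v}$ denote the average over independent uniform choices of the $\mathbf v_j$. For fixed $j$, define the convex reference risk
$$F^0=\omega+\sum_{i<j}B_i+\sum_{i\ge j}\mu_i\eta_i^2\,\phi(z/\eta_i+1).$$
It depends only on $\mathbf v_1,\dots,\mathbf v_{j-1}$. Lemma 5 and the nesting of the balls give
$$\|\nabla F(\mathbf w)-\nabla F^0(\mathbf w)\|^2\le\delta_j^2/T_j+\eta_j^2\,\mathbf 1\{\mathbf a\in U_j\}.\tag{13}$$
Let $P$ and $P^0$ be the laws of the first $T_j$ rounds under $F$ and $F^0$, with the same noise law. Let $\mathcal E$ be the event that at least $n_j$ of $\mathbf a_1,\dots,\mathbf a_{T_j}$ lie in $U_j$.

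**Lemma 6:** For every learner, possibly randomized,
$$\mathbb E_{\mathbf v}P(\mathcal E)\le2^{1-j},\qquad\mathbb E_{\mathbf v}\operatorname{TV}(P,P^0)\le2^{1-j}.$$

*Proof:* Conditioning on the random seed, we may assume the learner is deterministic. Define a hybrid law $P'$ as follows. In round $t$, the mean gradient is $\nabla F(\mathbf w_t)$ if fewer than $n_j$ of $\mathbf a_1,\dots,\mathbf a_t$ lie in $U_j$, and $\nabla F^0(\mathbf w_t)$ otherwise. Coupling the noise shows that $P(\mathcal E)=P'(\mathcal E)$ and $\operatorname{TV}(P,P')\le P'(\mathcal E)$.

The affinity of two densities is the integral of their geometric mean. Since $\int((\sqrt f)')^2=\pi^2$, two shifts of the noise law that differ by $\mathbf s$ have affinity at least $1-5\|\mathbf s\|^2$.

By (13), along every history the squared differences between the mean gradients of $P'$ and $P^0$ sum to at most $\delta_j^2+(n_j-1)\eta_j^2\le2\delta_j^2$. Integrate out the rounds from last to first, using $(1-x)(1-y)\ge1-x-y$. This shows that the affinity of $P'$ and $P^0$ is at least $1-10\delta_j^2$. Hence $\operatorname{TV}(P',P^0)\le\sqrt{20}\,\delta_j\le5\delta_j$.

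Both $P(\mathcal E)$ and $\operatorname{TV}(P,P^0)$ are therefore at most $P^0(\mathcal E)+10\delta_j$, and $10\delta_j\le2^{-j}$.

Finally, fix $\mathbf v_1,\dots,\mathbf v_{j-1}$, which fixes $P^0$. The $|\mathcal V_j|$ possible balls $U_j$ are disjoint, and at most $T_j/n_j$ of them can receive $n_j$ visits. By (12), $\mathbb E_{\mathbf v}P^0(\mathcal E)\le2^{-j}$. □

*Proof of (a):* Take $\mathbf u=(\mathbf a^*,-2^{-j})$. Then $F(\mathbf u)=\omega(-2^{-j})\le1/T_j$. By convexity, every $\mathbf w$ satisfies
$$\langle\nabla F(\mathbf w),\mathbf w-\mathbf u\rangle\ge-1/T_j.$$
If $z=0$ and $\mathbf a\notin U_j$, then more is true:
$$\langle\nabla F(\mathbf w),\mathbf w-\mathbf u\rangle=\langle\nabla F(\mathbf w),\mathbf w-\mathbf w^*\rangle+2^{-j}\partial_zF(\mathbf w)\ge2^{-j}\mu_j\eta_j.$$
Let $M$ count the rounds $t\le T_j$ with $z_t=0$ and $\mathbf a_t\notin U_j$. Taking expectations in (1) gives $2^{-j}\mu_j\eta_j\,\mathbb EM\le R(T_j)+1$. By (11), $\mathbb EM\le2^{-j}T_j$.

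Let $Y_j$ count all rounds $t\le T_j$ with $z_t=0$. Then $Y_j\le M+n_j+T_j\mathbf 1_{\mathcal E}$. By (11) and Lemma 6,
$$\mathbb E_{\mathbf v}\mathbb E[Y_j/T_j]\le2^{2-j}.$$
So some $\mathbf v$ has $\sum_j\mathbb E[Y_j/T_j]<\infty$. On that source, $Y_j/T_j\to0$ almost surely. □

*Proof of (b):* Fix $N\ge1$, and take $j$ with $T_j\ge2N$. Let $\mathcal H$ be the event that $z_t=0$ for $N<t\le T_j$. Put
$$\beta=\sum_{i\ge j}\mu_i\eta_i,\qquad\tilde F=\sum_{i<j}B_i+\beta z.$$
The function $\tilde F$ is convex and has the same gradient as $F^0$ on the hyperplane $z=0$. Run the learner with risk $F^0$ for $N$ rounds and risk $\tilde F$ afterwards, adding the same noise as before. In this run, $\mathcal H$ has probability $P^0(\mathcal H)$.

For $\mathbf u=(\mathbf c_{j-1},-1)$, we have $\tilde F(\mathbf w)-\tilde F(\mathbf u)\ge\beta(z+1)\ge0$ on $W$. The losses are drawn independently of the learner, so the expected regret bound applies:
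$$R(T_j)\ge\beta(T_j-N)P^0(\mathcal H)-2dN.$$
By (11), $P^0(\mathcal H)\le4dN\,4^{-j}$. Lemma 6 then gives $\mathbb E_{\mathbf v}P(\mathcal H)\to0$ as $j\to\infty$. Thus, for almost every $\mathbf v$, the event that $z_t=0$ for all $t>N$ has probability zero. A countable union over $N$ finishes the proof. □

*Proof of Corollary 2:* Add the linear function $\sum_i\lambda_iw^{(i)}$ to every loss above. The subgradients remain in $[-1,1]^d$, and they are shifted by a known constant. The penalized loss becomes
$$\ell_t(\mathbf w)+2\sum_i\lambda_i\max(w^{(i)},0).$$
The extra term is nonnegative. It vanishes at $\mathbf w^*$ and at every comparator used above, since none of them has a positive entry. So the penalized risk has the same unique minimizer. Against these comparators, the penalized regret dominates the original regret, and the same holds for the linear losses used in (1). Both proofs therefore apply unchanged. □
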